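# The Cube-Root Law: Minimax Entropy Scheduling for Non-Stationary Convex Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Scheduling the temperature of a maximum-entropy agent is a simple response to drift in continuous control. We ask whether this one scalar can compete with arbitrary exploration strategies, and how it should scale. We answer both questions for convex stochastic control with observed disturbances and noisy bandit feedback.

Let $D$ be the number of action coordinates in an episode, $\mathcal M$ the model class, $T$ the number of episodes, and $B$ the total drift. An agent that plays only maximum-entropy policies of posterior-mean models attains dynamic regret
$$\mathrm{poly}(D,\log|\mathcal M|,\log T)\,(1+B)^{1/3}T^{2/3}$$
against the optimal nonlinear controllers, without knowing $B$. Its temperature follows a cube-root rule. We prove that no algorithm improves these exponents while remaining polynomial in the problem size. In particular, $\sqrt T$ regret with polynomial constants is impossible even with no drift and known linear dynamics. Convex control is therefore strictly harder than convex bandits, and entropy scheduling attains its minimax rate.

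## 1. Introduction

Maximum-entropy reinforcement learning (RL) is a standard tool for continuous control (Haarnoja et al., 2018). It explores through a single number, the temperature. When costs or disturbances change during training, that number governs both the loss in quiet periods and the speed at which the agent notices a change.

Wang et al. (2026) propose to schedule the temperature from observed errors. They derive a square-root rule in a full-information surrogate and transfer it to RL up to residual terms that they leave unbounded. Those residuals contain the exploration problem, because an agent that observes only its own trajectory can have small errors and still miss a better policy. Their work thus raises a basic question: **can temperature scheduling track drift as well as any exploration method, and at what temperature?**

We study this question in **convex control**, where the cost of an episode is convex in the action sequence for each realization of the disturbances. This includes constrained linear systems with convex costs and multistage convex programs. The natural guess for the stationary regret is $\sqrt T$, the rate for one-step, deterministic and linear-quadratic problems. One might also guess that entropy is too blunt to be optimal. Both guesses fail.

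Our first observation is that convexity makes a maximum-entropy policy **self-checking**. At temperature $\lambda$, its regret is at most $C_1\xi/\lambda^2+C_2\lambda$, where $\xi$ is the mean squared prediction error on its own trajectories. A multiscale form of this inequality yields a fully online schedule with regret of order $(1+B)^{1/3}T^{2/3}$.

Our second observation is that **acting before the disturbances arrive obstructs exploration**. We construct a stationary linear system whose convex terminal cost hides a gain of order $q$. Every policy collects only about $q^3$ units of information per episode, compared with the usual $q^2$. This forces the exponent $2/3$ on all algorithms.

Together, the two observations determine the minimax exponents of non-stationary convex control and show that entropy scheduling achieves them.

## 2. Related Work

### 2.1 Drift and Convex Decision Problems

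For bandits with variation budget $B\ge1$, the minimax rate is $B^{1/3}T^{2/3}$ (Besbes et al., 2014). With $L$ stationary segments it is $\sqrt{LT}$. Wei and Luo (2021) obtain such rates in RL without prior knowledge, given an optimistic base learner. Our online layer borrows random multiscale trials from them and from Auer et al. (2019). Zhang (2026) uses related local tests against a main learner in adversarial bandits.

Convex bandits admit $\mathrm{poly}(d)\sqrt T$ regret, most recently $\widetilde O(d^{3/2}\sqrt T)$ (Bakhtiari et al., 2026). Square-root rates extend to contexts (Foster et al., 2021) and switches (Liu et al., 2025). In control, they are known in three settings:

- linear-quadratic systems (Simchowitz and Foster, 2020);
- convex costs with linear comparators (Plevrakis and Hazan, 2020);
- nonlinear comparators whose counterfactual costs can be evaluated (Xu, 2026).

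We combine bandit feedback with unrestricted comparators and show that the square-root rate does not survive. Unlike the $T^{2/3}$ lower bound for switching costs (Dekel et al., 2014), ours holds in a stationary stochastic problem with resets.

### 2.2 Exploration by Entropy Alone

With finitely many actions, monotone Boltzmann schedules are suboptimal (Cesa-Bianchi et al., 2017). Dann et al. (2022) analyze undirected exploration through the Bellman eluder dimension and an exploration gap that can be exponentially small in the horizon. Szpruch et al. (2024) optimize entropy schedules for stationary linear-quadratic control. We need no eluder, coverage or smoothness assumption.

Our upper bound uses several known devices. Shrinking a distribution toward a comparator appears in the analysis of universal portfolios (Blum and Kalai, 1999). Bounding Bayesian regret by information is due to Russo and Van Roy (2016), and Bubeck et al. (2015) combine it with minimax duality. Min and Russo (2023) compress a drifting environment, and Asadi et al. (2018) chain mutual information across scales. Our contributions are the multiscale on-policy inequality, the lower bound, and the resulting minimax law.

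## 3. Theory

### 3.1 Main Theoretical Claims

**Convex control.** An episode has $H$ steps. A disturbance $w=(w_0,\dots,w_H)$ is drawn from a law $P$ on a finite set. Its coordinates may be dependent, and the size of the set never enters our upper bounds.

At step $h$, the agent has seen $w_{<h}$ and chooses $a_h\in\mathbb R^{d_h}$ subject to $a_{\le h}\in\mathcal K_h(w_{<h})$. These sets are known, nonempty, bounded, open and convex. We assume that $\mathcal K_{h+1}(w_{\le h})$ projects onto $\mathcal K_h(w_{<h})$, so a feasible action always exists. Put $D=\sum_h d_h\ge H$.

At the end of the episode, the agent sees $w_H$ and one number $Y\in[0,1]$ with conditional mean $f(a,w)$. The function $f(\cdot,w)$ is convex. Replacing $Y$ by a Bernoulli draw with mean $Y$, we may assume that $Y$ is binary.

A *model* is a pair $M=(P,f)$. Linear dynamics, known or unknown, are absorbed into $f$. A policy is any randomized rule that depends on the past. Write
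$$J_M(\pi)=\mathbb E_{P,\pi}f(a,w),\qquad \mathrm{reg}_M(\pi)=J_M(\pi)-\inf_{\pi'}J_M(\pi').$$

**Drift.** The models $M_t=(P_t,f_t)$ are fixed in advance and belong to a known finite class $\mathcal M$. Define
$$\rho(M,M')=\|f-f'\|_\infty+\mathrm{TV}(P,P'),\qquad B=\sum_{t=2}^T\rho(M_t,M_{t-1}),$$
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\mathrm{reg}_{M_t}(\pi_t).$$
The regret is unregularized, so the agent pays for all the randomness it adds. Throughout, $T\ge2$, and $C,c$ denote positive absolute constants.

**Theorem 3.1 (Minimax law).**

1. *There is an agent that plays only maximum-entropy policies of posterior-mean models, does not know $B$, and satisfies*
$$\mathrm{Reg}_T\le C\,(DH)^{2/3}\log^{1/3}(2T|\mathcal M|)\,\log^3(2T)\;(1+B)^{1/3}T^{2/3}.\tag{1}$$

2. *For every integer $1\le L\le T$, there is a problem with a single known disturbance law and*
$$H\le C\log^{2/3}T,\qquad \log D\le C\log^{2/3}T,\qquad \log|\mathcal M|\le C\log^{4/3}T,$$
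*in which every algorithm suffers*
$$\mathrm{Reg}_T\ge L^{1/3}T^{2/3}\exp(-C\log^{2/3}T)\tag{2}$$
*on some sequence with $L$ stationary segments and $B\le L-1$.*

All size parameters in part 2 are $T^{o(1)}$. The two bounds therefore agree there up to a factor $T^{o(1)}$, for every integer budget $B=L-1$. Taking $L=1$ rules out any guarantee of the form $\mathrm{poly}(D,\log|\mathcal M|)\,T^{2/3-\eta}$ with $\eta>0$. For gradual drift with $B\ge1$, the exponent is already forced by bandits. The new cases are stationary environments and abrupt changes, where bandits force only $\sqrt{LT}$.

The argument has four stages. Theorem 3.2 gives the per-episode trade-off, and Theorem 3.3 gives the temperature for a known time scale. Section 3.4 removes that knowledge, and Section 3.5 constructs the hard problem. Appendix A contains all proofs.

### 3.2 Convexity yields an on-policy trade-off

**Maximum-entropy policies.** Given a law $P$, a bounded cost estimate $g$ and a temperature $\lambda>0$, set $U_{H+1}=g$ and
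$$Q_h=\mathbb E_P[U_{h+1}\mid a_{\le h},w_{<h}],\qquad U_h=-\lambda\log\int e^{-Q_h/\lambda}\,da_h,\qquad \pi_h=e^{(U_h-Q_h)/\lambda}.\tag{3}$$
The integral is over feasible actions. On histories of probability zero, fix any version of the conditional law. These are the usual soft Bellman backups, and we call the resulting policy $\pi[P,g,\lambda]$.

**Defect.** Fix the true cost $f$. A bounded function $\phi$, continuous in $a$, has *defect at most $\epsilon$* if
$$\phi\big((1-\alpha)a+\alpha a',w\big)-\phi(a,w)\le\alpha\big(f(a',w)-f(a,w)+\epsilon\big)\tag{4}$$
for all $w$, all feasible $a,a'$ and all $\alpha\in[0,1]$. The function $f$ has defect $0$. Any convex $\phi$ has defect at most $2\|\phi-f\|_\infty$.

**Theorem 3.2 (Multiscale trade-off).** *Let $M=(P,f)$ be any model. Let $g=g_0,g_1,\dots,g_n=f$ have defects at most $\epsilon_0\ge\dots\ge\epsilon_n=0$. Put $\pi=\pi[P,g,\lambda]$ and $\kappa=\lambda/(2Hn)$. Then*
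$$\mathrm{reg}_M(\pi)\le 3D\lambda+8\sum_{j=0}^{n-1}\epsilon_j\,\Pr_{P,\pi}\big(|g_{j+1}-g_j|\ge\kappa\big).\tag{5}$$

Every probability in (5) is taken under the policy being played. For $n=1$ and convex $g$ with values in $[0,1]$, Markov's inequality gives
$$\mathrm{reg}_M(\pi)\le3D\lambda+\frac{64H^2\xi}{\lambda^2},\qquad \xi=\mathbb E_{P,\pi}(f-g)^2.\tag{6}$$
The right side is minimized at $\lambda\propto\xi^{1/3}$. Longer chains are needed under drift: small changes may be frequent, and (5) charges each in proportion to its size.

### 3.3 The oracle temperature follows a cube root

For the upper bound, assume that $T$ is a power of two; otherwise round it up and repeat the last model. Set
$$n=\log_2(2T),\qquad \iota=\log(2T|\mathcal M|),\qquad \Lambda=500\,n(DH)^{2/3}\iota^{1/3},\qquad \lambda_m=n\Big(\frac{H^2\iota}{Dm}\Big)^{1/3}.$$
Call a sequence of models *calm* if its total drift is at most $1$.

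Given a prior on model sequences, let $\mathcal H_t$ be the history before episode $t$, and let $w^t$ be that episode's disturbance. The *posterior-mean agent* plays $\pi[\bar P_t,\bar f_t,\lambda]$, where
$$\bar P_t=\mathbb E[P_t\mid\mathcal H_t],\qquad \bar f_t(a,w)=\mathbb E[f_t(a,w)\mid\mathcal H_t,\ w^t=w].$$
A conditioning event of probability zero is simply ignored. The agent uses no bonus or confidence set.

**Theorem 3.3 (Oracle scale).** *Let $m\le T$. For every prior on calm sequences of length $m$, the posterior-mean agent at temperature $\lambda_m$ has Bayesian regret less than $\Lambda m^{2/3}$.*

*Moreover, there is a finitely supported distribution over priors with the following property. The agent $\mathsf A_m$ that draws a prior from it and runs the posterior-mean agent has expected regret at most $\Lambda m^{2/3}$ on every calm sequence of length at most $m$.*

Drift $\nu$ per episode corresponds to $m\approx1/\nu$, and hence to $\lambda\propto\nu^{1/3}$. For this agent at a constant temperature, no other exponent gives the same rate.

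**Proposition 3.4 (The exponent is forced).** *Let $H=D=1$, $a\in(0,1)$ and $f_\pm(a)=\frac12\pm\frac a4$. Redraw the sign every $m$ episodes, choosing minus with probability $1/4$. At constant temperature $\lambda$, the posterior-mean agent has expected regret at least*
$$c\,m\min\{1,\ \lambda+1/(m\lambda^2)\}$$
*in each block. In particular, $\lambda\asymp m^{-1/2}$ gives linear regret.*

### 3.4 A fully online schedule from random reheating

Put $N=n+1$, $\beta=16N^2\Lambda$ and $\beta_\ell=\beta\ell^{2/3}$. The agent works in epochs. The nominal length $m=m_k$ of epoch $k$ is the least power of two that is at least $\min\{T,4T/k\}$.

1. **Launch.** Start a fresh copy of $\mathsf A_m$, the *incumbent*. Consider every dyadic block $I$ of the epoch, of length $\ell\in\{1,2,4,\dots,m\}$. Independently with probability $p_\ell=(\ell/m)^{2/3}$, launch a fresh copy of $\mathsf A_\ell$, a *challenger*, for the duration of $I$.

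2. **Play.** In episode $t$, draw $\sigma_t$ uniformly from the $N$ values $\{0,1,2,4,\dots,T\}$. If $\sigma_t=0$, the incumbent plays and learns. If a challenger of length $\sigma_t$ is live, it plays and learns. Otherwise the incumbent plays and discards the data.

3. **Compare.** A live challenger of length $\ell$ accumulates the score
$$S_I=N\sum_t\big(\mathbf 1\{\sigma_t=0\}-\mathbf 1\{\sigma_t=\ell\}\big)Y_t.$$
Dismiss it when $S_I\le-\beta_\ell$. Raise an *alarm* when $S_I\ge\beta_\ell$. The epoch ends at the first alarm or after $m$ episodes.

The baseline temperature is thus of order $(k/T)^{1/3}$, with the epoch count serving as the drift proxy. It is interrupted by random reheatings to order $\ell^{-1/3}$, spread over $\ell$ episodes.

**Theorem 3.5 (Online schedule).** *This agent satisfies $\mathrm{Reg}_T\le C\beta(1+B)^{1/3}T^{2/3}$, which is (1).*

### 3.5 No exploration method improves the exponent

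Fix integers $\Gamma\ge4$ and $H\ge1$. Put $R=\lceil\log^2(2\Gamma)\rceil$ and $q=\Gamma^{-H}$.

**Dynamics.** After step $h$, one fair $\Gamma$-sided die is rolled for every $\gamma\in\{0,1\}^R$. The outcomes $w_{h,\gamma}$ are independent, and $w_0$ is trivial.

At step $h$ there is an *account* $(i,u)$ for every $i\in[R]$ and $u\in\{0,1\}^h$. It may stake money only on dice $\gamma$ with $\gamma_i=u_h$. Its stake on face $o$ of such a die is $a_h(i,u,\gamma,o)>0$. Starting from $x_0(i,\emptyset)=1$, the constraints and balances are
$$\sum_{\gamma,o}a_h(i,u,\gamma,o)<x_{h-1}(i,u_{<h}),\qquad x_h(i,u)=\sum_{\gamma:\,\gamma_i=u_h}a_h(i,u,\gamma,w_{h,\gamma}).\tag{7}$$
Both children of an account may stake its balance, and each keeps only its winning stakes. The feasible sets are bounded open polyhedra. Balances stay positive, so a feasible action always exists. Also $D\le R\,2^{H+R}\Gamma$.

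**Costs.** A hypothesis $\theta$ consists of a vector $z\in[\Gamma]^H$ and a binary $R\times H$ matrix, with rows $u^1,\dots,u^R$ and columns $\gamma^1,\dots,\gamma^H$. Define
$$G_\theta(a,w)=\mathbf 1\{w_{h,\gamma^h}=z_h\text{ for all }h\}\cdot\min_{i\in[R]}x_H(i,u^i),\qquad f_\theta=\tfrac12-\tfrac14G_\theta.\tag{8}$$
The function $G_\theta$ is concave in $a$ and takes values in $[0,1]$. If the state stores the past dice in one-hot form, $G_\theta$ is just the minimum of $R+H$ unknown coordinates of the final state.

Every policy has $\mathbb EG_\theta\le q$. A policy that knows $\theta$ approaches $q$: each account $(i,u^i_{\le h})$ stakes nearly everything on face $z_h$ of die $\gamma^h$. This is allowed because $\gamma^h_i=u^i_h$.

**Lemma 3.6 (Every policy is uninformative).** *For every policy and an independent uniform $\theta$,*
$$\mathbb E\,G_\theta\le q^2,\qquad \mathbb E\,G_\theta^2\le7^Hq^3.$$

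Spreading the stakes produces a signal of size about $q$ with probability $q$. A larger signal requires all $R$ relevant accounts to be lucky together. They can arrange this by sharing a die, but each account knows only its own row, and sibling accounts have no die in common. The lemma shows that no adaptive compromise helps. About $7^{-H}q^{-3}$ episodes are therefore needed to find a gain of order $q$, which gives (2).

### 3.6 Interface with TD-error scheduling

Theorem 3.2 also gives a reason for the TD-error quantile used by Wang et al. (2026). Suppose $f=\sum_hc_h$. Let $\widehat Q_h$ be any critic, and let $\widehat U_h$ be its soft value at temperature $\lambda$, with $\widehat U_{H+1}=0$. Set $g=\sum_h(\widehat Q_h-\widehat U_{h+1})$.

Backward induction in (3) shows that the critic's Boltzmann policy equals $\pi[P,g,\lambda]$ for every $P$. Moreover,
$$\delta:=f-g=\sum_h(c_h+\widehat U_{h+1}-\widehat Q_h)$$
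is the episode's total TD error. Suppose that the Lipschitz constant of $\delta$ in $a$, times the diameter of the feasible set, is at most $\epsilon_0$. Then $g$ has defect at most $\epsilon_0$, so
$$\mathrm{reg}_M(\pi)\le3D\lambda+8\epsilon_0\Pr\Big(|\delta|\ge\frac\lambda{2H}\Big)\le3D\lambda+\frac{16H\epsilon_0\,\mathbb E|\delta|}{\lambda}.$$
The first bound suggests setting the temperature by an upper quantile of $|\delta|$. The second has the form of their trade-off. It supports a square root of the *absolute TD error*. Proposition 3.4 shows that a square root of the *environmental drift* can be too cold when costs are observed with noise.

## 4. Conclusion

Among guarantees polynomial in the problem size, the minimax dynamic regret of convex control has rate $(1+B)^{1/3}T^{2/3}$. Maximum-entropy policies attain it with a cube-root temperature and random reheating.

The result has three limitations. It is statistical: the priors come from a minimax argument, and we do not claim an efficient implementation. The end-to-end upper bound assumes observed disturbances and a known model class. Finally, the dependence on $D$ and $H$ is not shown to be sharp, and (2) leaves room for $\sqrt T$ bounds with superpolynomial constants.

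## Appendix A. Proofs for Section 3

### A.1 Guide to Appendix A

Sections A.2–A.4 prove part 1 of Theorem 3.1, each using the preceding one. Sections A.5 and A.6 prove part 2 and can be read independently of the upper bound. Section A.7 proves Proposition 3.4.

### A.2 Proof of Theorem 3.2

We use three standard facts.

**(i) Variational principle.** For bounded $\phi$, the policy $\pi[P,\phi,\lambda]$ minimizes $\mathbb E\phi-\lambda\,\mathrm{Ent}$. Here $\mathrm{Ent}$ is the expected sum of the conditional differential entropies of the actions. This follows by applying the Gibbs variational principle at each step. The action sets are bounded and have positive volume, so the functions in (3) are finite and bounded below, and the minimum is finite.

**(ii) Stability.** Each backup in (3) is nonexpansive in the supremum norm. If $\|\phi-g\|_\infty\le\lambda/(2H)$, the two policies therefore have density ratio in $[e^{-1/H},e^{1/H}]$ at each step. Their trajectory laws have density ratio in $[1/e,e]$.

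**(iii) Nonnegative regret decomposition.** Define $Q_h^*,U_h^*$ by (3), with cost $f$ and an infimum in place of the soft minimum. Every policy $\pi'$ satisfies
$$\mathrm{reg}_M(\pi')=\mathbb E_{P,\pi'}\sum_h(Q_h^*-U_h^*),$$
and the integrand is nonnegative.

**Step 1: nested clipping.** Let $r_j=(n-j)\kappa$ and $\phi_n=f$. For $j=n-1,\dots,0$, put
$$\phi_j=\max\{g_j-r_j,\ \min\{\phi_{j+1},\ g_j+r_j\}\}.$$
Then $|\phi_j-g_j|\le r_j$. Inequality (4) is preserved by adding constants and by taking maxima and minima, because its right side does not depend on $\phi$. By induction, $\phi_j$ has defect at most $\epsilon_j$.

Fix $w$. If $|g_{j+1}-g_j|<\kappa$ at $a$, then $|\phi_{j+1}-g_j|<r_{j+1}+\kappa=r_j$ at $a$. By continuity, $\phi_j=\phi_{j+1}$ near $a$.

Let $j(a,w)$ be the least $j$ with $|g_{j+1}-g_j|\ge\kappa$ at $(a,w)$, or $n$ if there is none. We have shown that $\phi_0=\phi_{j(a,w)}$ in a neighborhood of $a$.

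**Step 2: contraction toward a comparator.** Let $\pi^\dagger=\pi[P,\phi_0,\lambda]$, and draw $(a,w)$ from this policy. Let $a^\circ(w)$ be the action sequence of any deterministic policy. For $\alpha\in(0,1)$, put
$$a^\alpha=(1-\alpha)a+\alpha a^\circ(w).$$
This sequence is feasible by convexity. It is generated by a policy, since $a_h^\circ$ depends only on $w_{<h}$ and $a_{<h}$ can be recovered from $(a^\alpha_{<h},w_{<h})$. Its entropy equals that of $\pi^\dagger$ plus $D\log(1-\alpha)$. Fact (i) gives
$$\mathbb E\,\frac{\phi_0(a^\alpha,w)-\phi_0(a,w)}\alpha\ge\lambda D\,\frac{\log(1-\alpha)}\alpha.$$

By Step 1, the quotient on the left is at most $1+\epsilon_0$. Its upper limit as $\alpha\downarrow0$ is at most $f(a^\circ,w)-f(a,w)+\epsilon_{j(a,w)}$. The reverse Fatou lemma yields
$$\mathbb Ef(a,w)-\mathbb Ef(a^\circ,w)\le\lambda D+\mathbb E\,\epsilon_{j(a,w)}.$$
Deterministic policies approach the optimal cost, so
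$$\mathrm{reg}_M(\pi^\dagger)\le\lambda D+\sum_{j<n}\epsilon_j\Pr_{P,\pi^\dagger}(|g_{j+1}-g_j|\ge\kappa).$$

**Step 3: return to the played policy.** We have $\|\phi_0-g\|_\infty\le n\kappa=\lambda/(2H)$. Facts (ii) and (iii) give $\mathrm{reg}_M(\pi)\le e\,\mathrm{reg}_M(\pi^\dagger)$. Fact (ii) also gives $\Pr_{P,\pi^\dagger}\le e\Pr_{P,\pi}$. Since $e\le3$ and $e^2\le8$, inequality (5) follows. ∎

### A.3 Proof of Theorem 3.3

If $m<\iota$, the regret is at most $m<\Lambda m^{2/3}$ on every sequence. Assume $m\ge\iota$, and draw a calm sequence from the prior.

**Step 1: describe the environment at every scale.** For $1\le j<n$, define a sequence $Z^j$ as follows. Start at $M_1$, and reset to the current model whenever its distance from the stored model exceeds $2^{-j}$.

Then $\rho(Z_t^j,M_t)\le2^{-j}$. Each reset consumes more than $2^{-j}$ drift, so $Z^j$ has at most $2^j$ constant pieces. Its Shannon entropy is therefore at most $2^j\iota$.

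Let $\Theta_0$ be trivial, let $\Theta_j=(Z^1,\dots,Z^j)$ for $1\le j<n$, and let $\Theta_n$ be the entire model sequence. Each $\Theta_j$ is a function of $\Theta_{j+1}$. Since $m\le2^n$,
$$\mathrm{Ent}(\Theta_j)\le2^{j+1}\iota\qquad(0\le j\le n).\tag{9}$$

**Step 2: apply the trade-off.** Define
$$g_{t,j}(a,w)=\mathbb E[f_t(a,w)\mid\mathcal H_t,\Theta_j,\ w^t=w],$$
omitting the last condition when it has probability zero. These functions are convex in $a$, with $g_{t,0}=\bar f_t$ and $g_{t,n}=f_t$.

Two sequences with the same $\Theta_j$ have costs within $2^{1-j}$ of each other at every time. We may thus take $\epsilon_j=2^{2-j}$ for $j<n$. These numbers sum to at most $8$.

Condition on $\mathcal H_t$ and the model sequence, and apply Theorem 3.2 to the model $(\bar P_t,f_t)$. Replacing $\bar P_t$ by $P_t$ changes the regret by at most $2\,\mathrm{TV}(P_t,\bar P_t)$. It changes each probability by at most $\mathrm{TV}(P_t,\bar P_t)$. Markov's inequality then gives
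$$\mathbb E\,\mathrm{reg}_{M_t}(\pi_t)\le3D\lambda+66\,\mathbb E\,\mathrm{TV}(P_t,\bar P_t)+\frac8{\kappa^2}\sum_{j<n}\epsilon_j\,\mathbb E\big[(g_{t,j+1}-g_{t,j})^2(a^t,w^t)\big].\tag{10}$$

**Step 3: sum the information.** Given $(\mathcal H_t,w^t)$, the action sequence $a^t$ is independent of the model sequence. Hence
$$g_{t,j}(a^t,w^t)=\Pr(Y_t=1\mid\mathcal H_t,w^t,a^t,\Theta_j).$$
Pinsker's inequality, the chain rule and (9) give
$$\sum_t\mathbb E\big[(g_{t,j+1}-g_{t,j})^2(a^t,w^t)\big]\le\frac12\sum_tI(\Theta_{j+1};Y_t\mid\mathcal H_t,w^t,a^t,\Theta_j)\le2^{j+1}\iota.$$
The last term of (10) therefore sums over $t$ to at most
$$64n\iota/\kappa^2=256H^2n^3\iota/\lambda^2.$$

For the middle term, put $\bar P_{t,j}=\mathbb E[P_t\mid\mathcal H_t,\Theta_j]$. Then
$$\mathrm{TV}(P_t,\bar P_{t,j})\le2^{1-j},\qquad 2\,\mathbb E\,\mathrm{TV}^2(\bar P_{t,j},\bar P_t)\le I(\Theta_j;w^t\mid\mathcal H_t).$$
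Choose $0\le j\le n$ with $(m/\iota)^{1/3}\le2^j<2(m/\iota)^{1/3}$. By Cauchy–Schwarz and (9),
$$\sum_t\mathbb E\,\mathrm{TV}(P_t,\bar P_t)\le m2^{1-j}+\sqrt{m2^j\iota}\le(2+\sqrt2)\,\iota^{1/3}m^{2/3}.$$

At $\lambda=\lambda_m$, the Bayesian regret is at most
$$(3+256+226)\,n(DH)^{2/3}\iota^{1/3}m^{2/3}<\Lambda m^{2/3}.$$

**Step 4: remove the prior.** There are finitely many calm sequences of length $m$. Associate with each posterior-mean agent its vector of expected regrets on these sequences.

Suppose that the convex hull of these vectors missed the open set on which all coordinates are below $\Lambda m^{2/3}$. A separating hyperplane would have a nonzero nonnegative normal. After normalization, this normal would be a prior under which every posterior-mean agent has Bayesian regret at least $\Lambda m^{2/3}$. That contradicts Step 3.

The required finite mixture therefore exists. A shorter calm sequence can be extended by repeating its last model, and regret is nonnegative, so the bound holds for it too. ∎

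### A.4 Proof of Theorem 3.5

Partition $[T]$ greedily into maximal calm *pieces*. Each piece except the last, together with the jump that follows it, has drift greater than $1$. There are thus $L\le1+B$ pieces. Set $M_t=M_T$ for $t>T$.

In Steps 1–4, fix an epoch of nominal length $m$ and condition on all earlier epochs.

**Step 1: extend all runs.** For the analysis, run the incumbent and every potential challenger to its nominal end, on the episodes assigned to it by $(\sigma_t)$. Use simulated episodes wherever a run was not actually played. Given $(\sigma_t)$, these runs are independent of one another and of the launch decisions.

Let $r_t$ and $r_t^I$ be the regrets in $M_t$ of the current policies of the incumbent and of challenger $I$. For a set $A$ of episodes, define
$$X(A)=N\sum_{t\in A}\mathbf 1\{\sigma_t=0\}r_t,\qquad X_I(A)=N\sum_{t\in A}\mathbf 1\{\sigma_t=|I|\}r_t^I.$$

The increments of $S_I$ have conditional mean $r_t-r_t^I$. Along prefixes $A$ of $I$, the process $S_I(A)-X(A)+X_I(A)$ is a martingale with increments bounded by $N$. Let $\mathcal G$ be the event that
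$$|S_I(A)-X(A)+X_I(A)|\le\beta_{|I|}/4\tag{11}$$
for all blocks and prefixes. By Azuma's inequality,
$$\Pr(\mathcal G^c)\le2nT\exp\big(-\beta^2/(32N^2)\big)\le1/(8T).$$

**Step 2: bound the incumbent's regret.** Call a block $I$ of length $\ell$ *heavy* if it is calm and $X(I)\ge2\beta_\ell$. Call it *armed* if it is selected for launch and $X_I(I)\le\beta_\ell/4$.

A subsequence of a calm sequence is calm. For calm $I$, Theorem 3.3 therefore gives
$$\mathbb E[X_I(I)\mid(\sigma_t)]\le N\Lambda\ell^{2/3}\le\beta_\ell/8.$$

Condition on $(\sigma_t)$ and the incumbent's extended run. The heavy blocks are now fixed, and each is armed independently with probability at least $p_{|I|}/2$. Order them by right endpoint. The expected sum of $p_{|I|}$ over the blocks before the first armed one is at most $2$, because $\sum_is_i\prod_{j<i}(1-s_j)\le1$ for any probabilities $s_i$.

On $\mathcal G$, inequality (11) shows that a heavy armed challenger is never dismissed, and that its score reaches $\beta_\ell$ by the end of its block. Let $\zeta$ be the last episode of the epoch. On $\mathcal G$, all heavy blocks ending before $\zeta$ are therefore unarmed, so
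$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{I\text{ heavy, ending before }\zeta}p_{|I|}\Big]\le2.\tag{12}$$

Intersect the part of the epoch before $\zeta$ with the calm pieces, and call the nonempty intersections *fragments*. A fragment $F$ splits into dyadic blocks, at most two of each length. Their values of $\ell^{2/3}$ sum to at most $6|F|^{2/3}$.

Repeatedly bisect every heavy block in this splitting. The process terminates because singletons are not heavy. Each final block has $X<2\beta_\ell$, and it is either an original block or a child of a heavy block. The final children of a heavy block of length $\ell$ contribute at most $4\beta_\ell=4\beta m^{2/3}p_\ell$.

Episode $\zeta$ and the event $\mathcal G^c$ each contribute at most $N$ in expectation. Optional stopping and (12) now give
$$\mathbb E\sum_{t\in\text{epoch}}r_t=\mathbb EX(\text{epoch})\le12\beta\,\mathbb E\sum_F|F|^{2/3}+8\beta m^{2/3}+2N.$$

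**Step 3: bound the cost of reheating.** The conditional regret actually incurred in episode $t$ is
$$r_t+\frac1N\sum_{I\text{ live}}(r_t^I-r_t).$$
A challenger's final score is at least $-\beta_\ell-N\ge-2\beta_\ell$. By optional stopping, all challengers together add at most
$$\frac1N\sum_\ell\frac m\ell\,p_\ell\,2\beta_\ell\le2\beta m^{2/3}.$$
The expected regret of the epoch is thus at most
$$12\beta\Big(m^{2/3}+\mathbb E\sum_F|F|^{2/3}\Big).\tag{13}$$

**Step 4: bound false alarms.** Let $A$ be the part of the nominal epoch that lies in the calm piece where it starts. Call an alarm during $A$ *false*.

Theorem 3.3 gives $\mathbb EX(A)\le N\Lambda m^{2/3}$. On $\mathcal G$, a false alarm by $I$ requires $X(I\cap A)\ge3\beta_{|I|}/4$. Launch decisions are independent of $X$, so
$$\Pr(\text{false alarm})\le\frac18+\sum_Ip_{|I|}\frac{4\,\mathbb EX(I\cap A)}{3\beta_{|I|}}\le\frac18+\frac{4nN\Lambda}{3\beta}\le\frac14.$$

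**Step 5: count the epochs.** Let $K\le T$ be the number of epochs. Each epoch is of at least one of four types:

- It is the last epoch. There is one of these.
- It crosses a boundary between pieces. There are at most $L-1$.
- It reaches its nominal length, which is at least $\min\{T,4T/K\}$. There are at most $1+K/4$.
- It ends in a false alarm. There are at most $\mathbb EK/4$ in expectation.

Hence $\mathbb EK\le2(L+1)$.

There are at most $L+K$ fragments, of total length at most $T$. Hölder's inequality gives $\sum_F|F|^{2/3}\le(L+K)^{1/3}T^{2/3}$. Also $m_k\le8T/k$, so $\sum_{k\le K}m_k^{2/3}\le12K^{1/3}T^{2/3}$.

Summing (13) and applying Jensen's inequality yields $\mathrm{Reg}_T\le C\beta L^{1/3}T^{2/3}$. Since $L\le1+B$, the theorem follows. ∎

### A.5 Proof of Lemma 3.6

For any trajectory and any matrix, exactly one $z$ makes the indicator in (8) nonzero. Averaging over $z$ therefore contributes a factor $q$.

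By (7), the conditional mean of $x_h(i,u)$ is at most $x_{h-1}(i,u_{<h})/\Gamma$. Hence $\mathbb Ex_H(i,u)\le q$, which proves the first claim.

For the second claim, define
$$\Phi_h=\prod_{i=1}^R\Big(2^{-h}\sum_{u\in\{0,1\}^h}x_h(i,u)^{2/R}\Big),\qquad\Phi_0=1.$$
The rows of the matrix are independent and uniform, and a minimum is at most a geometric mean. For each trajectory, this gives
$$\mathbb E_{u^1,\dots,u^R}\min_ix_H(i,u^i)^2\le\Phi_H.$$
It remains to show that $\mathbb E\Phi_h\le7\Gamma^{-2}\,\mathbb E\Phi_{h-1}$.

Condition on the history through the action $a_h$. For each $i$, let $\omega_i$ be the probability vector on $v\in\{0,1\}^{h-1}$ proportional to $x_{h-1}(i,v)^{2/R}$. For $b\in\{0,1\}$, put
$$y_{i,b}=\frac1\Gamma+\sum_v\omega_i(v)\frac{x_h(i,vb)}{x_{h-1}(i,v)}.$$
Then $y_{i,b}\in[1/\Gamma,2]$, and its conditional mean is at most $2/\Gamma$. It depends only on the dice $\gamma$ with $\gamma_i=b$. Thus $y_{i,0}$ and $y_{i,1}$ are conditionally independent, and
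$$\mathbb E[y_{i,0}y_{i,1}]\le4\Gamma^{-2}.\tag{14}$$

Since $R\ge2$, the map $x\mapsto x^{2/R}$ is concave and increasing. Jensen's inequality gives
$$\frac{\Phi_h}{\Phi_{h-1}}\le\prod_{i=1}^R\frac{y_{i,0}^{2/R}+y_{i,1}^{2/R}}2=\prod_{i=1}^R(y_{i,0}y_{i,1})^{1/R}\cosh\Big(\frac1R\log\frac{y_{i,0}}{y_{i,1}}\Big).$$
By $\cosh x\le e^{x^2/2}$, the product of the hyperbolic cosines is at most $\exp(\log^2(2\Gamma)/(2R))\le\sqrt e$. The arithmetic–geometric mean inequality then gives
$$\frac{\Phi_h}{\Phi_{h-1}}\le\frac{\sqrt e}R\sum_{i=1}^Ry_{i,0}y_{i,1}.$$
By (14), the conditional mean of this ratio is at most $4\sqrt e\,\Gamma^{-2}\le7\Gamma^{-2}$. Therefore $\mathbb E\Phi_H\le7^Hq^2$, and $\mathbb EG_\theta^2\le7^Hq^3$. ∎

### A.6 Proof of Theorem 3.1, Part 2

**One segment.** Fix an algorithm and an integer $m'\ge1$ with $m'7^Hq^3\le1/2$. Let $\mathbb P_\theta$ be the law of $m'$ episodes under $f_\theta$. Let $\mathbb P_0$ be their law under the constant cost $1/2$.

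For $0\le x\le1/4$,
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12-x)\big)=-\tfrac12\log(1-4x^2)\le4x^2.$$
Under $\mathbb P_0$, the policies played do not depend on $\theta$. The chain rule and Lemma 3.6 give
$$\mathbb E_\theta\,\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le\tfrac14m'7^Hq^3\le\tfrac18.$$
By the Pinsker and Jensen inequalities, $\mathbb E_\theta\mathrm{TV}(\mathbb P_0,\mathbb P_\theta)\le1/4$.

Consider the statistic
$$W_\theta=\frac1{m'q}\sum_{t=1}^{m'}\mathbb E_{P,\pi_t}G_\theta\in[0,1].$$
By Lemma 3.6, its mean under $\mathbb P_0$, averaged over $\theta$, is at most $q\le1/4$. Its mean under $\mathbb P_\theta$, averaged over $\theta$, is therefore at most $1/2$.

The optimal cost under $f_\theta$ is $1/2-q/4$, so the regret equals $(m'q/4)(1-W_\theta)$. Its average is at least $m'q/8$.

**Many segments.** Let $m=\lceil T/L\rceil$, and choose
$$\Gamma=3+\big\lceil\exp(\log^{1/3}T)\big\rceil,\qquad H=\Big\lceil\frac{\log(2m)}{\log(\Gamma^3/7)}\Big\rceil.$$
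Then $m7^Hq^3\le1/2$. Split $[T]$ into $L$ intervals of length at most $m$, and draw an independent uniform $\theta$ for each.

The one-segment bound applies to each interval, conditionally on the earlier ones. Some fixed sequence therefore has $\mathrm{Reg}_T\ge Tq/8$. Its drift is at most $(L-1)/4$.

**Parameters.** Both $H$ and $R$ are $O(\log^{2/3}T)$. Hence
$$\log D=O(\log^{2/3}T),\qquad \log|\mathcal M|=RH\log2+H\log\Gamma=O(\log^{4/3}T).$$
Finally, $(\Gamma^3/7)^{H-1}<2m$ and $m\le2T/L$ imply
$$q\ge(2m)^{-1/3}\,7^{-H/3}\,\Gamma^{-1}\ge(L/T)^{1/3}\exp(-C\log^{2/3}T).$$
This proves (2). ∎

### A.7 Proof of Proposition 3.4

Within a block, let $p_t$ be the posterior probability of the minus sign, so that $p_1=1/4$. The policy has density proportional to $e^{-s_ta/\lambda}$, where $s_t=(1-2p_t)/4$.

Since $|s_t|\le1/4$, the expected distance of the action from either endpoint is at least $c\min\{1,\lambda\}$. The regret is a quarter of the distance from the optimal endpoint. The block therefore costs at least $c\,m\min\{1,\lambda\}$.

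Next, stop the martingale $p_t$ when it first exceeds $1/3$. Before then $s_t\ge1/12$, so the action has second moment at most $2(12\lambda)^2$. Bayes' rule gives $|p_{t+1}-p_t|\le a^t/2$. Each increment of the stopped martingale thus has conditional variance at most $72\lambda^2$.

By Kolmogorov's maximal inequality, for a small enough $c$, the probability of stopping within $\lfloor c/\lambda^2\rfloor$ updates is at most $1/8$. For each $t\le\min\{m,1+\lfloor c/\lambda^2\rfloor\}$, it follows that
$$\Pr(\text{the sign is minus and }p_t\le1/3)\ge\tfrac14-\tfrac18=\tfrac18.$$
On this event the mean action is at most $1/2$, so the regret is at least $1/8$. The block therefore also costs at least $c\min\{m,\lambda^{-2}\}$. Averaging the two lower bounds proves the claim. ∎
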